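\documentclass[preprint,11pt,number]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{Sharp error bounds for convex approximations of mixed-integer recourse models whose costs increase stochastically with the right-hand side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two-stage mixed-integer recourse models whose costs are independent of the right-hand side $h$ have convex approximations with error $O(\eps)$, where $\eps$ is the total variation of the density of $h$. We determine what remains of this bound when independence is replaced by stochastic monotonicity. We assume complete and sufficiently expensive recourse, an integer recourse matrix, a fixed technology matrix, and costs that are non-decreasing affine functions of $d\ge2$ non-negative random factors. If the factors are bounded and increase with $h$ in the usual stochastic order, then the worst-case error is still of order $\eps$. It is of order $\sqrt{\eps}$ for the increasing supermodular order ($d\ge3$), $\eps^{1/(d-1)}$ for the upper orthant order, and $1/\log(1/\eps)$ for the positive linear order. For the componentwise order it does not vanish. For unbounded integrable factors we also find the sharp dependence on their tail. The upper bounds hold for two standard convex approximations. The lower bounds hold for every convex approximation, in a totally unimodular model with $d-1$ rows.
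\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Integer decisions in the second stage usually make the objective of a recourse model non-convex. Randomness in the right-hand side works in the opposite direction, because it averages out the cost of rounding. This is the basis for replacing a mixed-integer recourse (MIR) model by a convex approximation, whose quality is certified by a uniform error bound. The averaging is well understood when costs are independent of the right-hand side. In many applications, however, prices tend to be high when demand is high. We ask how close to convex an MIR model must be in that situation.

The models we study are
\[
 \min_{x\in X}\ \{c^\top x+Q(x)\},\qquad Q(x):=\E\big[v^q(h-Tx)\big],\quad x\in\R^{n_1},
\]
with second-stage value function
\[
 v^q(s):=\min_{y\in Y}\{q^\top y\mid Wy=s\},\qquad s\in\R^m,\qquad Y:=\Z_+^{n_2}\times\R_+^{\bar n_2}.
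\]
If $h$ has density $f$, we write
\[
 \TV(f):=\sum_{i=1}^m\E\big[|\Delta|f_i(\cdot\mid h_{-i})\big],
\]
where $|\Delta|f_i(\cdot\mid h_{-i})$ is the total variation on $\R$ of the conditional density of $h_i$ given the other components.

Error bounds of order $\TV(f)$ were proved for simple integer recourse in \cite{KSV}, for totally unimodular recourse in \cite{RVK}, and for general MIR models in \cite{RSVK,LR}. Costs with finite support are treated in \cite{BR20}. Our starting point is the theorem of van Beesten and Romeijnders \cite{BR22}. It states that if $(q,T)$ is independent of $h$, then the shifted LP-relaxation and the $\alpha$-approximation have error at most
\begin{equation}\label{eq:known}
 C\,\E\big[\|q\|_1\big]\,\TV(f).
\end{equation}
The authors remark that independence can be weakened, but that full dependence has to be excluded. Indeed, conditioning on $q$ gives a bound in terms of the density of $h$ given $q$, and this density need not exist when $q$ is a function of $h$. More recently, Kryeziu \cite{Kry} obtained variation bounds with sharp constants for general residuals, together with an obstruction to centering the residual of a convex approximation exactly. The cost vector is fixed in that work. We know of no earlier sharp bounds for dependent costs.

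We assume that the conditional distribution of the costs increases with $h$. For a single random cost this is Lehmann's positive regression dependence \cite{Leh}. For several costs it has several standard meanings, one for each multivariate stochastic order \cite{MS}. We consider the five orders in Table~\ref{tab:orders} and attach a rate function $\rho$ to each.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Order & Test functions $F:\R^d\to[0,1]$ & $\rho(\eta)$, $0<\eta\le1$\\
\midrule
usual (st) & non-decreasing & $\eta$\\
increasing supermodular (ism) & non-decreasing and supermodular & $\eta^{1/\min\{2,d-1\}}$\\
upper orthant (uo) & $\ind\{z\ge b\}$, $b\in\R^d$ & $\eta^{1/(d-1)}$\\
positive linear (lin) & $H(y^\top z)$, $y\ge0$ & $2/(2+\log(1/\eta))$\\
componentwise (cw) & $H(z_i)$, $1\le i\le d$ & $1$\\
\bottomrule
\end{tabular}
\caption{Stochastic orders for $d\ge2$ cost factors, and their rates. All test functions are Borel, and $H$ is non-decreasing. We set $\rho(\eta)=1$ for $\eta\ge1$.}\label{tab:orders}
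\end{table}

Our contribution has two parts. Let $z$ be the vector of random cost factors in Assumption~\ref{ass} below, suppose that it increases with $h$ in one of the five orders, and let $\TV(f)\le\eps$. First, we prove that both approximations from \cite{BR22} have error $O(\rho(\eps))$ if $z$ is bounded. For unbounded $z$, the rate $\rho(\eps)$ is replaced by
\begin{equation}\label{eq:introR}
 \int_0^\infty \pi(t)\,\rho\big(\eps/\pi(t)\big)\,dt,\qquad \pi(t):=\Prob\{\|z\|_1>t\},
\end{equation}
plus a term of order $\eps$ for the deterministic part of the costs (Theorem~\ref{thm:upper}). In particular, the linear rate survives \emph{full} dependence if $z$ is a bounded non-decreasing function of $h$.

Second, we prove that no convex approximation does better in the worst case. For each $d$ we give one totally unimodular model in which, for every $\eps\le1$ and every prescribed integrable bound $\pi$ on the tail, the distance from $Q$ to the convex functions can be of order \eqref{eq:introR} (Theorem~\ref{thm:lower}). For bounded factors, the five rates are also attained within any scale family for $h$ with finite mean and finite total variation, including the normal family (Theorem~\ref{thm:scale}). For example, suppose that the cost of every fixed recourse plan increases stochastically with demand. With bounded prices the error then tends to zero, but it may do so only like $1/\log(1/\eps)$, even for one product and two suppliers.

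The following assumption is in force throughout.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[(a)] The matrices $W$ and $T$ are deterministic, and $W$ is integer.
\item[(b)] We have $q=a+Jz$, where $z$ is a random vector in $\R^d_+$ with $d\ge2$, $J$ is a fixed non-negative matrix, and $a$ is a fixed vector for which $v^a$ is finite on $\R^m$.
\item[(c)] The vector $h$ has a density $f$ with $\TV(f)\le\eps<\infty$, and $\E[(1+\|z\|_1)(1+\|h\|_1)]<\infty$.
\end{enumerate}
\end{assumption}

Part (b) makes the recourse complete and sufficiently expensive for every value of $z$. Under complete recourse it covers every non-negative cost vector, by taking $a=0$ and $J=I$. The moment condition makes $Q$ finite. Random $T$ is discussed after Theorem~\ref{thm:upper}.

Section~\ref{sec:def} defines the approximations and the dependence conditions. Section~\ref{sec:prop} describes the approximation error as a function of the right-hand side and of the cost factors. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:concl} concludes.

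\section{Problem definition}\label{sec:def}

We write $C$ for finite constants that depend only on $W$, $Y$ and $J$ and may change from line to line. The vector of ones is $\iota$, the unit vectors are $e_i$, and $z\wedge t$ has components $\min\{z_i,t\}$. For a measure $\mu$ we abbreviate $\mu(F):=\int F\,d\mu$.

\subsection{Convex approximations}

Let $B^k$ range over the basis matrices of $W$. Let $K^q$ index those that are dual feasible for $q$, and let $\lambda_k^q$ be the corresponding dual solutions. For $k\in K^q$, the Gomory relaxation $v_k^q\le v^q$ is obtained by dropping the sign constraints on the basic variables \cite{Gom}. Put
\[
 \psi_k^q(s):=v_k^q(s)-(\lambda_k^q)^\top s .
\]
Thus $\psi_k^q(s)$ is the least reduced cost of a non-basic vector $y_N\ge0$ such that $y_N$ and $y_B=(B^k)^{-1}(s-N^ky_N)$ meet the integrality constraints. Here $N^k$ consists of the non-basic columns.

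Fix a positive common multiple $p$ of all numbers $|\det B^k|$. We call the sets $S_j:=pj+[0,p)^m$, $j\in\Z^m$, \emph{cubes}, and we call a function \emph{periodic} if it is invariant under $p\Z^m$. Since $p(B^k)^{-1}$ is integer, $\psi_k^q$ is periodic. For the same reason $y_N$ can be reduced modulo $p$, so an optimal $y_N$ exists with entries in $[0,p]$. This has two consequences. First, $0\le\psi_k^q\le C\|q\|_1$. Second, there is a $\kappa>0$, depending only on $W$, such that
\begin{equation}\label{eq:deep}
 k\in K^q,\quad (B^k)^{-1}s\ge\kappa\iota\quad\Longrightarrow\quad v^q(s)=v_k^q(s).
\end{equation}

\begin{definition}[\cite{RSVK,LR,BR22}]
Let $\Gamma_k^q$ be the mean of $\psi_k^q$ over $S_0$, let $\alpha\in\R^m$, and put
\begin{align*}
 \hat v^q(s)&:=\max_{k\in K^q}\{(\lambda_k^q)^\top s+\Gamma_k^q\},\\
 \tilde v_\alpha^q(h,Tx)&:=\max_{k\in K^q}\{(\lambda_k^q)^\top(h-Tx)+\psi_k^q(h-\alpha)\}.
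\end{align*}
The \emph{shifted LP-relaxation} is $\hat Q(x):=\E[\hat v^q(h-Tx)]$, and the \emph{$\alpha$-approximation} is $\tilde Q_\alpha(x):=\E[\tilde v_\alpha^q(h,Tx)]$.
\end{definition}

Both expectations are taken under the joint distribution of $(q,h)$, and both are convex in $x$. By the proximity theorem of Cook et al.\ \cite[Corollary~2 and Remark~1]{CGST}, the LP-relaxation satisfies $0\le v^q-v^q_{\rm LP}\le C\|q\|_1$; see also \cite[Lemma~6]{BR22}. Since $v^q_{\rm LP}(s)=\max_{k\in K^q}(\lambda_k^q)^\top s$, we get, for $s=h-Tx$,
\begin{equation}\label{eq:uniform}
 |v^q(s)-\hat v^q(s)|\le C\|q\|_1,\qquad |v^q(s)-\tilde v^q_\alpha(h,Tx)|\le C\|q\|_1 .
\end{equation}

\subsection{Monotone dependence}

From now on, $\F$ is one of the five classes of test functions in Table~\ref{tab:orders}, and $\rho$ is its rate. Each class consists of non-decreasing functions and is invariant under the substitutions $z\mapsto b+tz$ with $b\in\R^d$ and $t>0$.

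\begin{definition}\label{def:mono}
We say that $z$ is \emph{$\F$-increasing in $h$} if there are a version $(\mu_u)$ of the conditional distribution of $z$ given $h=u$, and a Borel set $\Omega$ with $\Prob\{h\in\Omega\}=1$, such that
\[
 \mu_u(F)\le\mu_{u'}(F)\qquad\text{for all $F\in\F$ and all $u,u'\in\Omega$ with $u\le u'$.}
\]
\end{definition}

The conditions are related by st $\Rightarrow$ ism $\Rightarrow$ uo $\Rightarrow$ cw and st $\Rightarrow$ lin $\Rightarrow$ cw. The first holds if $z=\Phi(h,\xi)$, where $\xi$ is independent of $h$ and $\Phi$ is non-decreasing in $h$. For $J=I$, condition lin says that $q^\top y$ increases stochastically with $h$ for each fixed $y\ge0$. Orders defined by such scalarizations are common in dominance-constrained optimization \cite{DR}. Costs that decrease with some components of $h$ are covered by changing the signs of the corresponding rows of $(W,T,h)$.

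\subsection{Error bounds}

We use the hypothesis $\TV(f)\le\eps$ only through the inequalities
\begin{align}
 \int_{\R^m}|f(s+u)-f(s)|\,ds&\le\eps\|u\|_\infty, && u\in\R^m,\label{eq:shift}\\
 \Prob\{|b^\top h-b_0|\le t\}&\le \eps t/\|b\|_\infty, && b\ne0,\ b_0\in\R,\ t\ge0.\label{eq:slab}
\end{align}
The first follows by shifting one coordinate at a time. The second holds because a density on $\R$ is bounded by half its total variation.

The costs enter through the following functional.

\begin{definition}
Let $D_\eps(u):=u\,\rho(\eps/u)$ for $u>0$ and $D_\eps(0):=0$. For a random variable $Z\ge0$, put
\[
 R_\eps(Z):=\int_0^\infty D_\eps\big(\Prob\{Z>t\}\big)\,dt .
\]
\end{definition}

Each $\rho$ is positive, non-decreasing and concave on $(0,\infty)$. Hence $\rho(t\eta)\le t\rho(\eta)$ for $t\ge1$, and $D_\eps$ is continuous, concave, non-decreasing and subadditive, with
\begin{equation}\label{eq:D}
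 \min\{u,\eps\}\le D_\eps(u)\le u .
\end{equation}
If $Z\le b$, then $R_\eps(Z)\le b\rho(\eps)$, with equality for $Z\equiv b$. For the first four orders, dominated convergence gives $R_\eps(Z)\to0$ as $\eps\to0$ for every integrable $Z$.

\section{Properties of the value function approximation error}\label{sec:prop}

Under dependence we cannot average over $h$ while holding $q$ fixed. We therefore need to know how the approximation error varies with the costs. We show that it is built from piecewise affine functions of $z$, and then approximate such functions by test functions.

\subsection{Asymptotic periodicity}

\begin{definition}
A function $\phi:\R^d_+\to\R$ is \emph{$L$-piecewise affine} if it is $L$-Lipschitz for $\|\cdot\|_\infty$ and its graph is covered by the graphs of at most $L$ affine functions.
\end{definition}

Parts (i) and (ii) of the next lemma are a form of the periodicity theorem of \cite{RSVK}, made uniform in $q$ as in \cite{BR22}. We give a short proof that covers both approximations and also yields (iii).

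\begin{lemma}\label{lem:structure}
There are finitely many disjoint unions of cubes $G_\tau$, depending only on $W$, and functions $\psi_\tau(z,s)$, periodic in $s$, with the following properties.
\begin{enumerate}
\item[(i)] For every $x$, we have $\Prob\{h-Tx\notin\bigcup_\tau G_\tau\}\le C\eps$.
\item[(ii)] If $s=h-Tx\in G_\tau$ and $q=a+Jz$, then with $\beta=Tx-\alpha$,
\[
 v^q(s)-\tilde v^q_\alpha(h,Tx)=\psi_\tau(z,s)-\psi_\tau(z,s+\beta).
\]
Moreover, $v^q(s)-\hat v^q(s)$ is the mean of the right-hand side over $\beta\in S_0$.
\item[(iii)] For every $s$, the function $\psi_\tau(\cdot,s)$ is $C$-piecewise affine, and $|\psi_\tau(0,s)|\le C\|a\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $S_j$ regular if, for every basis matrix $B^k$, every component of $(B^k)^{-1}s$ has absolute value at least $\kappa$ on the enlarged cube $S_j+[-p,p]^m$. These components then have constant signs, and we call the sign pattern the type of the cube. Let $G_\tau$ be the union of the regular cubes of type $\tau$. The other cubes lie in finitely many slabs determined by $W$, so \eqref{eq:slab} gives (i).

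Fix $\tau$ and $z$. Let $k\in K^q$ be an optimal basis of the LP-relaxation at some point of $G_\tau$. All signs belonging to $k$ in $\tau$ are then positive. By \eqref{eq:deep}, on every enlarged cube of type $\tau$ we have $v^q=v_k^q$ and $v^q_{\rm LP}(s)=(\lambda_k^q)^\top s$. Define $\psi_\tau(z,\cdot):=\psi_k^q$. This is the periodic extension of $v^q-v^q_{\rm LP}$ from any one cube of type $\tau$, so it does not depend on the choice of $k$.

Let $s\in G_\tau$ and $\beta\in\R^m$. Write $s$ as a convex combination $\sum_i\theta_is^i$ of points of $s+\beta+p\Z^m$ that lie in $s+[-p,p]^m$. For every $l\in K^q$,
\[
 (\lambda_l^q)^\top s+\psi_l^q(s+\beta)=\sum_i\theta_iv_l^q(s^i)\le\sum_i\theta_iv^q(s^i)=(\lambda_k^q)^\top s+\psi_k^q(s+\beta).
\]
So $k$ attains the maximum that defines $\tilde v_\alpha^q$. Averaging over $\beta\in S_0$ shows that it also attains the maximum that defines $\hat v^q$. This proves (ii).

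For (iii), we may take $s$ in one fixed cube of type $\tau$. By the above, for every $z$ the second-stage problem has an optimal solution of norm at most $C$. Its integer part lies in a fixed finite set. Given the integer part, the continuous part can be replaced by an optimal vertex of the remaining linear program. Hence $v^{a+Jz}(s)$ is the minimum of $(a+Jz)^\top y$ over at most $C$ vectors $y$ of norm at most $C$, which depend on $s$ but not on $z$. The same holds for $v_{\rm LP}^{a+Jz}(s)$. Their difference is therefore $C$-piecewise affine in $z$. The last claim is the bound $0\le\psi_k^a\le C\|a\|_1$.
\end{proof}

\subsection{Approximation by test functions}

We treat each magnitude of $z$ separately, and the following functions represent one magnitude.

\begin{definition}
An \emph{$L$-layer} is an $L$-piecewise affine function $\phi$ that vanishes on $[0,1]^d$ and satisfies $\phi(z)=\phi(z\wedge2)$. A function on $\R^d_+$ has \emph{weight at most $V$} if it equals a finite sum $b_0+\sum_{i\ge1}b_iF_i$ with $F_i\in\F$ and $\sum_{i\ge1}|b_i|\le V$.
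\end{definition}

An $L$-layer is bounded by $L$. For the orders st, ism and uo we write $\rho(\eta)=\eta^{1/r}$ on $(0,1]$, so that $r=1$, $r=\min\{2,d-1\}$ and $r=d-1$, respectively.

\begin{lemma}\label{lem:approx}
Let $\phi$ be an $L$-layer and let $M\ge1$ be an integer. There is a constant $C'\ge1$, depending only on $L$ and $d$, for which the following hold.
\begin{enumerate}
\item[(i)] For st, ism and uo, some $\tilde\phi$ of weight at most $C'M^{r-1}$ satisfies
\[
 |\phi(z)-\tilde\phi(z)|\le (C'/M)\,\ind\{\|z\|_1>1\},\qquad z\in\R^d_+ .
\]
\item[(ii)] For lin, some $\tilde\phi$ of weight at most $\exp(C'M)$ satisfies
\[
 |\phi(z)-\tilde\phi(z)|\le (C'/M)\min\{1,\|z\|_1^2\},\qquad z\in\R^d_+ .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Implied constants in this proof depend only on $L$ and $d$.

(i) For $k\in\{0,\dots,2M\}^d$ put $A(k):=\phi(k/M)$ and $|k|:=\sum_ik_i$. Let $\tilde\phi(z):=A(k(z))$, where $k_i(z):=\min\{\lfloor Mz_i^+\rfloor,2M\}$. Then $|\phi-\tilde\phi|\le L/M$, and both functions vanish on $[0,1]^d$. It remains to bound the weight. The first differences of $A$ are at most $L/M$ in absolute value. Composition with $z\mapsto k(z)$ preserves monotonicity and supermodularity.

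For st, the functions $(L/M)|k|$ and $A(k)+(L/M)|k|$ are non-decreasing and of size $O(1)$. Their difference is $A$, so the weight is $O(1)$.

For ism with $d\ge3$, use $(L/M)|k|^2$ and $A(k)+(L/M)|k|^2$. The first differences of $|k|^2$ are at least $1$, and its mixed second differences equal $2$. The mixed second differences of $A$ are at most $2L/M$ in absolute value. So both functions are non-decreasing and supermodular, and they are of size $O(M)$.

For uo, let $b_l$ be the mixed backward difference of $A$ at $l$ in the directions $\{i:l_i>0\}$, with $b_0=A(0)=0$. Then $A(k)=\sum_{l\le k}b_l$, so
\[
 \tilde\phi(z)=\sum_l b_l\,\ind\{z\ge l/M\},\qquad |b_l|\le 2^{d-1}L/M .
\]
There are $O(M^{d-1})$ indices $l$ with a zero component. For any other $l$, we have $b_l=0$ if $\phi$ is affine on the closed grid cell with upper corner $l/M$, because $d\ge2$. By continuity, $\phi$ is affine on every cell that avoids the hyperplanes on which two of its distinct affine pieces agree. There are at most $L^2$ such hyperplanes, and each meets $O(M^{d-1})$ cells. Thus $\sum_l|b_l|=O(M^{d-2})$. Orthant indicators are supermodular, so this also covers ism with $d=2$.

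(ii) Substitute $\xi_i=\exp(-z_i)$. Since $\phi(z)=\phi(z\wedge2)$, this turns $\phi$ into an $O(1)$-Lipschitz function $\Phi$ on $[0,1]^d$. Put $\omega(\xi):=(\sum_i(1-\xi_i))^2$. Wherever $\Phi\ne0$, some $\xi_i$ is below $\exp(-1)$, and so $\omega>1/4$. Thus $\Phi=\omega\Phi_1$, where $\Phi_1:=\Phi/\max\{\omega,1/4\}$ has size and Lipschitz constant $O(1)$.

By Jackson's theorem for Lipschitz functions on a cube \cite{Tim}, some polynomial $P$ of degree at most $M$ in each variable satisfies $|\Phi_1-P|=O(1/M)$ on $[0,1]^d$. Take $\tilde\phi(z):=\omega(\xi)P(\xi)$. The error estimate follows from $\omega(\xi)\le\min\{d^2,\|z\|_1^2\}$.

Since $P=O(1)$ on the cube, its coefficients in the tensor basis of shifted Chebyshev polynomials are $O(1)$. The shifted Chebyshev polynomial of degree $j$ has absolute coefficient sum at most $6^j$. Hence the absolute monomial coefficients of $\omega P$ sum to at most $\exp(O(M))$. On $\R^d_+$, each monomial equals $\exp(-k^\top z)=1-F(z)$, where $k\ge0$ and $F(z)=1-\exp(-(k^\top z)^+)$ belongs to $\F$.
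\end{proof}

The orthant case adapts the grid argument behind discrepancy bounds for continuous integrands \cite{Pro}. For general Lipschitz functions those bounds have exponent $1/d$. We obtain $1/(d-1)$ because most mixed differences of a piecewise affine function vanish.

\section{Parametric error bounds}\label{sec:upper}

The next lemma takes the place of independence. Along a diagonal of cubes, the conditional mean of a test function can rise by at most one in total. It therefore varies little inside a typical cube.

\begin{lemma}\label{lem:transfer}
Let $z$ be $\F$-increasing in $h$. Let $\phi(z,s)$ be a Borel function that is periodic in $s$, with $|\phi|\le V$, and let $\theta\ge0$ be a Borel function on $\R_+^d$. Suppose that for each $s$ some function $\tilde\phi_s$ of weight at most $V$ satisfies $|\phi(\cdot,s)-\tilde\phi_s|\le\theta$. Then for every union of cubes $G$, every $\beta\in\R^m$ and every $x$, with $s=h-Tx$,
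\[
 \Big|\E\big[\ind\{s\in G\}\big(\phi(z,s)-\phi(z,s+\beta)\big)\big]\Big|\le (2^m+1)\,p\,V\eps+2\,\E[\theta(z)] .
\]
\end{lemma}

\begin{proof}
The hypotheses are invariant under translations of $h$, so assume $Tx=0$. Set $f=0$ outside the set $\Omega$ of Definition~\ref{def:mono}; this does not affect \eqref{eq:shift}. Write $\phi_s:=\phi(\cdot,s)$.

Let $s'$ be the point in the cube of $s$ that is congruent to $s-\beta$ modulo $p\Z^m$. The map $s\mapsto s'$ is a measure-preserving bijection of each cube. By periodicity, the expectation equals
\[
 \int_G\big(f(s)\mu_s(\phi_s)-f(s')\mu_{s'}(\phi_s)\big)\,ds .
\]
With $f_*(s):=\min\{f(s),f(s')\}$, its absolute value is at most
\begin{equation}\label{eq:two}
 V\int|f(s)-f(s')|\,ds+\int f_*(s)\,|\mu_s(\phi_s)-\mu_{s'}(\phi_s)|\,ds .
\end{equation}
The vector $s'-s$ takes at most $2^m$ values, each of maximum norm below $p$. By \eqref{eq:shift}, the first term is at most $2^mpV\eps$.

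For the second term, fix $u\in S_0$ and put $s_j:=pj+u$. For almost every $u$ we have $\sum_jf(s_j)<\infty$. Fix $F\in\F$ and a diagonal $\mathcal D=j_0+\Z\iota$ of indices. If $f_*(s_j)>0$, then $s_j,s_j'\in\Omega$. Every point of $S_j$ is componentwise below every point of a later cube on the diagonal. So for $j\in\mathcal D$ with $f_*(s_j)>0$, the intervals with endpoints $\mu_{s_j}(F)$ and $\mu_{s_j'}(F)$ have disjoint interiors, and they lie in $[0,1]$. Therefore
\[
 \sum_{j\in\mathcal D}f_*(s_j)\,|\mu_{s_j}(F)-\mu_{s_j'}(F)|\le\sup_{j\in\mathcal D}f(s_j)\le\sum_{j\in\mathcal D}|f(s_j+p\iota)-f(s_j)| .
\]
Sum over all diagonals, and apply the result to each test function in $\tilde\phi_u$. Since $\phi_{s_j}=\phi_u$, we obtain
\begin{align*}
 \sum_jf_*(s_j)\,|\mu_{s_j}(\phi_u)-\mu_{s_j'}(\phi_u)|
 &\le V\sum_j|f(s_j+p\iota)-f(s_j)|\\
 &\quad+\sum_j\big(f(s_j)\mu_{s_j}(\theta)+f(s_j')\mu_{s_j'}(\theta)\big).
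\end{align*}
Integrating over $u\in S_0$ and using \eqref{eq:shift} bounds the second term of \eqref{eq:two} by $pV\eps+2\E[\theta(z)]$.
\end{proof}

We now apply this lemma to each magnitude of $z$, which gives our first main result.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds and that $z$ is $\F$-increasing in $h$ for one of the five orders. Then for every $\alpha\in\R^m$,
\[
 \max\big\{\|Q-\hat Q\|_\infty,\ \|Q-\tilde Q_\alpha\|_\infty\big\}\le C\big(\eps\|a\|_1+R_\eps(\|z\|_1)\big),
\]
where $C$ depends only on $W$, $Y$ and $J$.
\end{theorem}

\begin{proof}
Fix $x$, and put $s=h-Tx$ and $\pi(t)=\Prob\{\|z\|_1>t\}$. By \eqref{eq:uniform} and Lemma~\ref{lem:structure}(i), the event $s\notin\bigcup_\tau G_\tau$ contributes at most
\[
 C\eps\|a\|_1+C\int_0^\infty\min\{\pi(t),\eps\}\,dt
\]
to either error. By \eqref{eq:D}, this is within the claimed bound. By Lemma~\ref{lem:structure}(ii), it remains to estimate $|\mathcal E(\psi_\tau)|$ for each $\tau$, uniformly in $\beta$, where
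\[
 \mathcal E(\phi):=\E\big[\ind\{s\in G_\tau\}\big(\phi(z,s)-\phi(z,s+\beta)\big)\big].
\]

Let $t$ range over $\{2^i:i\in\Z\}$ and write
\[
 \psi_\tau(z,s)=\psi_\tau(0,s)+\sum_t t\,\phi_t(z,s),\qquad
 \phi_t(z,s):=\frac{\psi_\tau(z\wedge2t,s)-\psi_\tau(z\wedge t,s)}{t}.
\]
By Lemma~\ref{lem:structure}(iii), $z\mapsto\phi_t(tz,s)$ is a $C$-layer for all $t$ and $s$. In particular, $|\phi_t|\le C\,\ind\{\|z\|_1>t\}$. The series is thus dominated by $C\|z\|_1$, so it can be integrated term by term, and
\begin{equation}\label{eq:trivial}
 |\mathcal E(\phi_t)|\le C\pi(t).
\end{equation}
The term $\psi_\tau(0,s)$ is constant in $z$. By Lemma~\ref{lem:transfer} with $\theta=0$, it contributes at most $C\eps\|a\|_1$. By monotonicity, $\sum_ttD_\eps(\pi(t))\le2R_\eps(\|z\|_1)$. So it suffices to prove
\begin{equation}\label{eq:goal}
 \sum_tt\,|\mathcal E(\phi_t)|\le C\sum_tt\,D_\eps(\pi(t)).
\end{equation}

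For cw we have $D_\eps(u)=u$, and \eqref{eq:goal} follows from \eqref{eq:trivial}.

For st, ism and uo, \eqref{eq:trivial} handles the terms with $\pi(t)\le\eps$. For the other terms, Lemmas~\ref{lem:approx}(i) and~\ref{lem:transfer} and the scale invariance of $\F$ give
\[
 |\mathcal E(\phi_t)|\le C\big(\eps M^{r-1}+\pi(t)/M\big).
\]
With $M=\lceil(\pi(t)/\eps)^{1/r}\rceil$, this is at most $CD_\eps(\pi(t))$.

For lin, put $\bar\pi(t):=\E[\min\{1,\|z\|_1^2/t^2\}]\ge\pi(t)$. We may assume $\bar\pi(t)>0$. Lemmas~\ref{lem:approx}(ii) and~\ref{lem:transfer} give
\[
 |\mathcal E(\phi_t)|\le C\big(\eps\exp(C'M)+\bar\pi(t)/M\big).
\]
If $\log(\bar\pi(t)/\eps)\ge2C'$, take $M=\lfloor\log(\bar\pi(t)/\eps)/(2C')\rfloor$ and use $\sqrt\eta\le\rho(\eta)$ on $(0,1]$. Otherwise $\rho(\eps/\bar\pi(t))\ge1/(1+C')$, and we use \eqref{eq:trivial}. In both cases $|\mathcal E(\phi_t)|\le CD_\eps(\bar\pi(t))$. Now
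\[
 \bar\pi(t)\le\sum_{i\ge0}4^{1-i}\pi(2^{-i}t)\qquad\text{and}\qquad\rho(4^i\eta)\le(1+i)\rho(\eta),\quad i\ge0 .
\]
By subadditivity, $D_\eps(\bar\pi(t))\le\sum_{i\ge0}(1+i)4^{1-i}D_\eps(\pi(2^{-i}t))$. Hence
\[
 \sum_ttD_\eps(\bar\pi(t))\le\Big(4\sum_{i\ge0}(1+i)2^{-i}\Big)\sum_ttD_\eps(\pi(t)),
\]
which proves \eqref{eq:goal}.
\end{proof}

For the usual stochastic order and $\eps\le1$, we have
\[
 R_\eps(Z)=\int_0^\infty\min\{\Prob\{Z>t\},\eps\}\,dt=\eps\operatorname{CVaR}_{1-\eps}(Z),
\]
where $\operatorname{CVaR}_{1-\eps}$ is the mean of the upper tail of probability $\eps$. So the bound has the form \eqref{eq:known}, with this tail mean in place of the mean of the random costs. It applies when $z$ is a non-decreasing function of $h$, without any continuity assumption on that function.

Theorem~\ref{thm:upper} extends to a random $T$ that is independent of $h$, provided that $Q$ is finite and Definition~\ref{def:mono} holds conditionally on $T$. Apply the theorem given $T$, and then apply Jensen's inequality to the concave function $D_\eps$.

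\section{Lower bounds}\label{sec:lower}

We now show that the slower rates reflect non-convexity of $Q$ itself, so that no other convex approximation can avoid them. Unless stated otherwise, $\gamma$ denotes positive constants that depend only on $d$.

\subsection{A totally unimodular model}

Let $m=d-1$. There are $m$ products. Product $i$ is sold at price $z_i$, and a bundle with one unit of each product is sold at price $z_d$. The \emph{bundle model} has $T=I$ and
\[
 v^z(s)=\min\Big\{\sum_{i=1}^dz_iy_i\ \Big|\ y_i+y_d\ge s_i\ (i=1,\dots,m),\ y\in\Z_+^d\Big\}.
\]
With continuous surplus variables of zero cost, the recourse matrix is $[\,I\ \ \iota\ \ {-I}\,]$, which is totally unimodular. We have $a=0$ and $\|q\|_1=\|z\|_1$. For $d=2$, the value function is $\min\{z_1,z_2\}\lceil s\rceil^+$.

The $n$th bundle replaces single units of total price $\sum_{i\le m:\,s_i>n-1}z_i$, and this amount is non-increasing in $n$. Hence
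\[
 v^z(s)=\sum_{n\ge1}\min\Big\{z_d,\sum_{i\le m:\,s_i>n-1}z_i\Big\}.
\]
In particular, if $0\le s_1\le s_i$ for all $i$, then
\begin{equation}\label{eq:ceil}
 v^z(s)=v^z(0,s_2,\dots,s_m)+\lceil s_1\rceil\,g(z),
\end{equation}
where the marginal price of product $1$ is
\[
 g(z):=\min\Big\{z_d,\sum_{i=1}^mz_i\Big\}-\min\Big\{z_d,\sum_{i=2}^mz_i\Big\}.
\]
The function $g$ is positively homogeneous. Put
\[
 \ell(z):=z_1+\dots+z_m-z_d,\qquad w:=(1,\dots,1,m)/(2m).
\]
Then $\|w\|_1=1$, $\ell(w)=0$ and $g(w)=1/(2m)$. Moreover,
\begin{equation}\label{eq:g0}
 g(z)=g_0(z):=z_1-\ell(z)^+\qquad\text{if }z_d\ge z_2+\dots+z_m .
\end{equation}

We measure non-convexity by
\[
 \Delta Q(x):=2Q(x-\tfrac12e_1)-Q(x)-Q(x-e_1).
\]
This expression is non-positive for convex functions. So every convex $\tilde Q:\R^m\to\R$ satisfies
\begin{equation}\label{eq:witness}
 \|Q-\tilde Q\|_\infty\ge\tfrac14\Delta Q(x),\qquad x\in\R^m .
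\end{equation}
The corresponding expression for the round-up function is
\[
 \chi(t):=2\lceil t+\tfrac12\rceil-\lceil t\rceil-\lceil t+1\rceil .
\]
It equals $-1$ on the first half $(n,n+\frac12]$ of each unit interval, $n\in\Z$, and $+1$ on the second half. By \eqref{eq:ceil}, we therefore want the conditional mean of $g(z)$ to be larger on second halves than on first halves, while the conditional mean of every test function is non-decreasing.

\subsection{Cost distributions that test functions barely distinguish}

\begin{lemma}\label{lem:pair}
For each of the five orders and each $\eta\in(0,1]$, there are probability measures $\nu^+,\nu^-$ on the box $[0,w]$ such that
\begin{enumerate}
\item[(i)] $|\nu^+(F)-\nu^-(F)|\le\eta\,(F(w)-F(0))$ for all $F\in\F$;
\item[(ii)] $\int g(bw+z)\,(\nu^+-\nu^-)(dz)\ge\gamma\rho(\eta)$ for all $b\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\osc F$ denote the oscillation of $F$ on $[-2d,2d]^d$. It suffices to find a signed measure $\nu$ on this box, with total mass zero and total variation at most $2^d$, such that
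\begin{equation}\label{eq:nu}
 |\nu(F)|\le\eta\osc F\quad(F\in\F),\qquad|\nu(g_0)|\ge\gamma\rho(\eta).
\end{equation}
To see this, push $\nu$ forward by $\zeta\mapsto z=w/2+\zeta/(8md^2)$. On the box we have $\|z-w/2\|_1\le1/(4m)$. So $z\in[0,w]$, and \eqref{eq:g0} applies to $bw+z$ and gives
\[
 g(bw+z)=(b+\tfrac12)w_1+g_0(\zeta)/(8md^2).
\]
Multiply the image measure by $\pm2^{-d}$, with the sign of $\nu(g_0)$. Its positive and negative parts have equal mass, at most one. Adding the same multiple of the point mass $\delta_0$ to both gives $\nu^+$ and $\nu^-$. Property (ii) follows from the last display. Property (i) follows because $\F$ is invariant under the substitution and its members are non-decreasing.

We now construct $\nu$ for each order.

\emph{Order st, and ism with $d=2$.} Take $\nu=\eta(\delta_w-\delta_0)$. Then $\nu(g_0)=\eta w_1$.

\emph{Order cw.} Take $\nu=\delta_0+\delta_{e_1+e_d}-\delta_{e_1}-\delta_{e_d}$. It annihilates all functions of one coordinate, and $\nu(g_0)=1$.

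\emph{Order uo.} Let $M=\lceil\eta^{-1/m}\rceil$. For $k\in\{1,\dots,M\}^m$ put $k^*:=(k,|k|+m-1)\in\Z^d$, where $|\cdot|$ is the sum of the components. Take
\[
 \nu=M^{-m}\sum_k\ \sum_{u\in\{0,1\}^d}(-1)^{|u|}\,\delta_{(k^*+u)/M}.
\]
On the orthant $\{\zeta\ge b\}$, the inner sum has the value $\pm\prod_{i}\ind\{k_i^*<Mb_i\le k_i^*+1\}$. This is non-zero for at most one $k$, so $|\nu(F)|\le M^{-m}\le\eta$. An indicator has oscillation $0$ or $1$, and $\nu(F)=0$ in the former case. This gives the first part of \eqref{eq:nu}. Next, $\nu$ annihilates affine functions. Also, $\ell(k^*+u)$ is positive only for $u=(1,\dots,1,0)$, where it equals $1$. Hence $|\nu(g_0)|=1/M\ge\rho(\eta)/2$.

\emph{Order ism with $d\ge3$.} Let $M=\lceil\eta^{-1/2}\rceil$. For a function $F$ put
\[
 \partial F(i,j,l):=F\Big(\frac{(i+1)e_1+je_2+le_d}{M}\Big)-F\Big(\frac{ie_1+je_2+le_d}{M}\Big),
\]
and define $\nu$ by
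\[
 \nu(F)=M^{-2}\sum_{i,j=0}^{M-1}\big[\partial F(i,j+1,i+j+1)-\partial F(i,j,i+j+1)\big].
\]
Each bracket vanishes for affine $F$ and equals $1/M$ for $F=\ell^+$. So $|\nu(g_0)|=1/M\ge\rho(\eta)/2$. For $F\in\F$, the difference $\partial F$ is non-negative, and it is non-decreasing in $j$ and $l$. Each bracket therefore lies between $0$ and
\[
 \partial F(i,j+1,i+j+2)-\partial F(i,j,i+j+1).
\]
The sum over $j$ telescopes and is at most $\partial F(i,M,2M)$. The sum of these terms over $i$ telescopes again and is at most $\osc F$. Thus $0\le\nu(F)\le M^{-2}\osc F\le\eta\osc F$.

\emph{Order lin.} Let $M=1+\lceil\log(1/\eta)\rceil$. By Bernstein's theorem \cite{Ber}, the uniform distance on $[-1,1]$ from $|u|$ to the polynomials of degree at most $M$ is at least $\gamma/M$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu_0$ on $[-1,1]$ of total variation one that annihilates these polynomials and satisfies $\int|u|\,\nu_0(du)\ge\gamma/M$.

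Let $S$ be a sum of $M+1$ independent variables, each uniform on $[0,1/M]$, so that $0\le S\le2$. Its distribution function $\Phi$ is $M$ times continuously differentiable. Differentiating a convolution with one of the uniform densities gives a difference quotient with step $1/M$, so $|\Phi^{(M)}|\le(2M)^M$. Let $\nu$ be the image of the product of the law of $S$ and $\nu_0$ under
\[
 (S,u)\mapsto\zeta=(S+u/20)\,e_1+(S-u/20)\,e_d .
\]
Then $\nu$ annihilates affine functions, and $\ell(\zeta)=u/10$. So $|\nu(g_0)|\ge\gamma/(20M)\ge\gamma\rho(\eta)/40$.

For $y\ge0$ we can write $y^\top\zeta=(y_1+y_d)(S+\vartheta u)$ with $|\vartheta|\le1/20$. An open or closed half-space with inner normal $y$ therefore has $\nu$-measure either $0$ or $-\int\Phi(t-\vartheta u)\,\nu_0(du)$ for some $t$. By Taylor's theorem and the vanishing moments of $\nu_0$, the absolute value of this integral is at most
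\[
 \frac{(2M/20)^M}{M!}\le\Big(\frac{\mathrm e}{10}\Big)^M\le\exp(-M)\le\eta .
\]
Every superlevel set of $F\in\F$ is such a half-space, the empty set, or $\R^d$. Integrating over the levels between the infimum and the supremum of $F$ on the box gives $|\nu(F)|\le\eta\osc F$.
\end{proof}

The measure $\nu_0$ is the moment-matching device used for minimax lower bounds in \cite{LNS,CL}. It is effective here because the kink of $g$ has a normal with mixed signs, whereas the test functions vary only along non-negative directions. The same geometry makes certain singularities invisible in limited-angle tomography \cite{Qui}.

A slow upward drift turns the pair $\nu^\pm$ into an increasing sequence. For an integer $N\ge1$, apply Lemma~\ref{lem:pair} with $\eta=1/(2N)$. The \emph{ladder of length $N$} consists of the probability measures
\begin{equation}\label{eq:ladder}
 P_i:=\tfrac12(1-i\eta)\,\delta_0+\tfrac12\,i\eta\,\delta_w+\tfrac12\nu_i,\qquad i=0,\dots,2N-1,
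\end{equation}
where $\nu_i=\nu^-$ for even $i$ and $\nu_i=\nu^+$ for odd $i$. By Lemma~\ref{lem:pair}(i), $P_i(F)\le P_{i+1}(F)$ for all $F\in\F$. Since $g(bw)$ increases with $b$, Lemma~\ref{lem:pair}(ii) gives
\begin{equation}\label{eq:gain}
 \int g(bw+z)\,(P_{i+1}-P_i)(dz)\ge\gamma\rho\big(1/(2N)\big)\qquad\text{for even $i$ and $b\ge0$.}
\end{equation}

\subsection{Distance to the convex functions}

Stacking one ladder for each dyadic part of the tail gives our second main result.

\begin{theorem}\label{thm:lower}
Consider the bundle model with $d\ge2$ and any of the five orders. Let $0<\eps\le1$, and let $Z\ge0$ be integrable. There is a distribution of $(z,h)$ satisfying Assumption~\ref{ass} such that $h$ is uniform on a box, $z$ is $\F$-increasing in $h$,
\[
 \Prob\{\|z\|_1>t\}\le\Prob\{Z>t\},\qquad t\ge0,
\]
and every convex function $\tilde Q:\R^m\to\R$ satisfies
\[
 \|Q-\tilde Q\|_\infty\ge\gamma R_\eps(Z).
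\]
The constant $\gamma>0$ depends only on $d$.
\end{theorem}

\begin{proof}
Choose an integer $n\ge1$ with $2m/\eps\le2^n<4m/\eps$. Let $h$ be uniform on $(0,2^n)\times(2^n+1,2^{n+1}+1)^{m-1}$. Then $\TV(f)=2m2^{-n}\le\eps$, and \eqref{eq:ceil} gives
\begin{equation}\label{eq:chi}
 \Delta Q(0)=\E[g(z)\chi(h_1)].
\end{equation}
Put $\pi_Z(t):=\Prob\{Z>t\}$, $t(u):=\inf\{t\ge0:\pi_Z(t)\le u\}$ and $t_j:=t(2^{-j})$. Then $t_0=0$, and $\pi_Z(t)\le2^{-j}$ for $t\ge t_j$. The variable $U:=1-2^{-n}h_1$ is uniform on $(0,1)$, so $t(U)$ is distributed as $Z$. We specify the distribution of $z$ given $h$ as a function of $h_1$, from left to right.
\begin{itemize}
\item If $U\ge1/2$, then $z=0$.
\item For $j=1,\dots,n-1$, the band $2^{-j-1}\le U<2^{-j}$ consists of $N_j:=2^{n-j-1}$ unit intervals of $h_1$. To its consecutive half-intervals we assign the measures of the ladder of length $N_j$, pushed forward by $z\mapsto t_{j-1}w+(t_j-t_{j-1})z$.
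\item On the first half of the last unit interval, $z=t_{n-1}w$. On its second half, where $U<2^{-n-1}$, we take $z=t(U)w$.
\end{itemize}
Within a band, the conditional distributions increase because the ladder does. In band $j$ we have $t_{j-1}w\le z\le t_jw$, so they also increase from each part to the next. They increase on the last unit interval too, because $t(U)\ge t_{n-1}$ there and $t(U)$ is non-decreasing in $h_1$. Hence $z$ is $\F$-increasing in $h$. Moreover, $\|z\|_1\le t(U)$, which gives the tail bound and the moment condition.

By \eqref{eq:gain} and homogeneity of $g$, band $j$ contributes to \eqref{eq:chi} at least
\[
 N_j\,2^{-n-1}(t_j-t_{j-1})\,\gamma\rho(2^{j-n}).
\]
We have $2^{j-n}\ge2^j\eps/(4m)$, so $\rho(2^{j-n})\ge\rho(2^j\eps)/(4m)$. Also, $D_\eps(\pi_Z(t))\le2D_\eps(2^{-j})$ for $t\ge t_{j-1}$. After decreasing $\gamma$, the contribution of band $j$ is therefore at least
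\[
 2\gamma\,(t_j-t_{j-1})D_\eps(2^{-j})\ge\gamma\int_{t_{j-1}}^{t_j}D_\eps(\pi_Z(t))\,dt .
\]
The last unit interval contributes
\begin{align*}
 g(w)\int_0^{2^{-n-1}}\big(t(u)-t_{n-1}\big)\,du
 &=g(w)\int_{t_{n-1}}^\infty\min\{\pi_Z(t),2^{-n-1}\}\,dt\\
 &\ge\frac{g(w)}4\int_{t_{n-1}}^\infty D_\eps(\pi_Z(t))\,dt,
\end{align*}
where we used \eqref{eq:D} and $\pi_Z(t)\le2^{1-n}$ for $t\ge t_{n-1}$. Adding the contributions gives $\Delta Q(0)\ge\gamma R_\eps(Z)$. The result follows from \eqref{eq:witness}.
\end{proof}

The functional $R_\eps$ is monotone in the tail of its argument. So in the bundle model, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to a factor that depends only on $d$, simultaneously for all $\eps\le1$ and all integrable tail bounds. The non-convexity is visible at the three points $0$, $-e_1/2$ and $-e_1$.

The choice $Z\equiv1$ gives the five rates of Table~\ref{tab:orders}. If $Z$ is the indicator of an event of probability $\eps$, then $R_\eps(Z)=\eps\ge\E[\|q\|_1]$. Hence, even for the usual stochastic order, there is no general bound of the form $\E[\|q\|_1]$ times a function of $\eps$ that tends to zero. For a Pareto tail $\Prob\{Z>t\}=\min\{1,t^{-b}\}$ with $b>1$, the orders st, ism and uo give the rate $\eps^{\min\{1/r,\,1-1/b\}}$, with an extra factor $\log(1/\eps)$ when the two exponents agree.

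Finally, for bounded costs the uniform distribution plays no special role.

\begin{theorem}\label{thm:scale}
Consider the bundle model with $d\ge2$ and any of the five orders. Let $h^0$ have a finite mean and a density $f^0$ with $\TV(f^0)<\infty$. There is a $\gamma_0>0$, depending only on $d$ and $f^0$, with the following property. For every $\sigma\ge1$ and $h=\sigma h^0$, there is a $z$ with $\|z\|_1\le1$ that is $\F$-increasing in $h$ and for which every convex $\tilde Q:\R^m\to\R$ satisfies
\[
 \|Q-\tilde Q\|_\infty\ge\gamma_0\,\rho(1/\sigma).
\]
\end{theorem}

\begin{proof}
Let $\|z\|_1\le1$ and $x^n:=-ne_1-2n(e_2+\dots+e_m)$. Changing $s_1$ by at most one changes $v^z(s)$ by at most $z_1$. So \eqref{eq:ceil} and dominated convergence give, as the integer $n$ tends to infinity,
\[
 \Delta Q(x^n)\to\E[g(z)\chi(h_1)],\qquad\Delta Q(x^n-\tfrac12e_1)\to-\E[g(z)\chi(h_1)].
\]
By \eqref{eq:witness}, $\|Q-\tilde Q\|_\infty\ge\frac14|\E[g(z)\chi(h_1)]|$ for every convex $\tilde Q$.

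Choose $b>0$ with $\Prob\{|h_1^0|<b\}\ge1/2$. Let $N=2\lceil b\sigma\rceil$ and $\mathcal I=(-N/2,N/2]$. Put $z=0$ if $h_1$ lies to the left of $\mathcal I$, and $z=w$ if it lies to the right. Assign the ladder of length $N$ to the half-intervals of $\mathcal I$. Define a second joint distribution in the same way, but with $\nu^+$ and $\nu^-$ interchanged in \eqref{eq:ladder}. Under both, $z$ is $\F$-increasing in $h$, because Lemma~\ref{lem:pair}(i) is symmetric. Their values of $\E[g(z)\chi(h_1)]$ differ by
\[
 \tfrac12\,\Prob\{h_1\in\mathcal I\}\,\big(\nu^+(g)-\nu^-(g)\big)\ge\gamma\rho\big(1/(2N)\big).
\]
So one of the two values is at least half this large in absolute value. Since $N\le2(b+1)\sigma$, the claim follows.
\end{proof}

The density of $\sigma h^0$ has total variation $\TV(f^0)/\sigma$, so Theorem~\ref{thm:upper} gives the matching bound $O(\rho(1/\sigma))$. Thus smoothness of the density, and even normality, does not improve any of the five worst-case rates.

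\section{Conclusion}\label{sec:concl}

We have determined how far the independence of costs and right-hand side in \cite{BR22} can be replaced by monotonicity in five standard stochastic orders. Under Assumption~\ref{ass} and for bounded cost factors, the usual stochastic order preserves the linear error bound, even under full dependence. The increasing supermodular and upper orthant orders give slower powers once $d\ge3$, the positive linear order gives a logarithmic rate, and the componentwise order gives no convergence. For unbounded factors, the expected cost is replaced by the tail functional $R_\eps$. In each case the shifted LP-relaxation and the $\alpha$-approximation are worst-case optimal among all convex approximations, up to a constant factor.

Our lower bounds use one recourse matrix for each $d$, and joint distributions that vary with $\eps$. Particular matrices may admit better rates, and finding the rate of a given $W$ remains open. We have also not treated technology matrices that depend on $h$.

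\end{document}
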